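# Size-independent phase-locking of linearly independent frames in nearly all-to-all Kuramoto models on Stiefel manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the first- and second-order Kuramoto models of Ha, Kang and Kim for $N$ orthonormal $p$-frames in $\mathbb R^n$ with different natural frequencies. On all-to-all networks, and on all networks within a fixed small distance of them, we prove that every solution of the first-order model with linearly independent initial frames phase-locks exponentially fast once the coupling strength exceeds a constant multiple of the frequency diameter. This constant depends only on $p$, and not on $N$, $n$ or the initial data. Linear independence requires $n\ge Np$, and is then generic.

We prove the same result for the second-order model when positions and velocities are jointly independent, which requires $n\ge 2Np$. The constants then also depend on an arbitrary upper bound for the dimensionless inertia $m\kappa/\gamma^2$.

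Some restriction on the network is necessary. We construct one connected weighted network with sixteen vertices on which, for all $n>p\ge2$, arbitrarily small frequencies can prevent an open set of first-order solutions from locking.

## 1. Introduction

Oscillators with different natural frequencies adopt a common rhythm when they are coupled strongly enough. The Kuramoto model is the standard description of this phenomenon, and its high-dimensional versions replace phases by unit vectors, rotations or orthonormal frames. A basic question for all of them is how strong the coupling must be when the population is large and starts in disorder. We answer it, up to a constant factor, for nearly all-to-all networks of frames in a space of high dimension.

Let $\mathrm{St}(p,n)=\{S\in\mathbb R^{n\times p}:S^\top S=I_p\}$, and let $\Pi_SX=X-S\operatorname{sym}(S^\top X)$ be the orthogonal projection onto its tangent space at $S$. Ha, Kang and Kim [3] studied the first-order model

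$$
\dot S_i=S_i\Xi_i+\frac\kappa N\sum_{k=1}^Na_{ik}\Pi_{S_i}S_k,\qquad i=1,\dots,N, \tag{1.1}
$$

and introduced its second-order extension

$$
\begin{aligned}
m\ddot S_i={}&-mS_i\dot S_i^\top\dot S_i-\gamma\dot S_i+S_i\Xi_i
+\frac m\gamma\big(2\dot S_i\Xi_i-S_i\Xi_iS_i^\top\dot S_i+S_i\dot S_i^\top S_i\Xi_i\big)\\
&+\frac\kappa N\sum_{k=1}^Na_{ik}\Pi_{S_i}S_k .
\end{aligned}\tag{1.2}
$$

Here $N\geq2$, $\kappa,m,\gamma>0$, the natural frequencies $\Xi_i$ are skew-symmetric $p\times p$ matrices, and $a_{ik}=a_{ki}\ge0$. Initial positions lie in $\mathrm{St}(p,n)$, and initial velocities are tangent to it. Since $\Pi_SS=O$, we may set $a_{ii}=1$. We measure the heterogeneity of the frequencies and of the network by

$$
\mathcal D(\Xi)=\max_{i,j}|\Xi_i-\Xi_j|,\qquad \Delta(\mathcal A)=\max_i\frac1N\sum_{k=1}^N|a_{ik}-1|.
$$

For an unweighted graph, $\Delta(\mathcal A)\le\varepsilon$ means that each vertex has at most $\varepsilon N$ non-neighbors.

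**Definition 1.1.**

1. A solution *phase-locks* if $\lim_{t\to\infty}S_i^\top S_j$ exists for all $i,j$ (see [3]).
2. Initial data for (1.1) are *independent* if the $Np$ columns of $S_1,\dots,S_N$ are linearly independent. Initial data for (1.2) are *independent* if the $2Np$ columns of $S_1,\dot S_1,\dots,S_N,\dot S_N$ are linearly independent.

Independent data form an open set of full measure when $n\ge Np$, respectively $n\ge2Np$.

For identical frequencies, the global behavior of (1.1) is well understood. Markdahl, Thunberg and Gonçalves [11] proved almost global consensus on every connected network for $p\le\frac23n-1$. McRae and Boumal [12] obtained the optimal range $p\le n-2$.

For distinct frequencies, the gradient structure is lost. Phase-locking of (1.1) was proved in [3] for initial data of restricted diameter and a coupling strength that grows with $N$. Kim and Shim [9] removed the dependence on $N$ for data of diameter less than about $1/(10\sqrt p)$. Phase-locking of (1.2) was left open in [3].

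Thresholds for disordered data also tend to deteriorate with $N$ in the scalar model. The condition of Ha and Ryoo [6] is $\kappa>1.6\,\mathcal D/R_0^2$, where $\mathcal D$ is the frequency diameter and $R_0$ is the initial order parameter, which is of order $N^{-1/2}$ for random phases. Its inertial version [1] also requires $m\kappa$ to be small compared with $R_0^2$.

Our main results give thresholds that depend neither on the size of the system nor on the independent initial data.

**Theorem 1.1.** *For each $p$ there are constants $\varepsilon_*,c,C>0$, depending only on $p$, with the following property. Suppose that $n\ge Np$ and*

$$
\mathcal D(\Xi)\le\varepsilon_*\kappa,\qquad \Delta(\mathcal A)\le\varepsilon_*. \tag{1.3}
$$

*Then there are matrices $\Gamma_{ij}\in\mathrm O(p)$ with $|\Gamma_{ij}-I_p|\le C\mathcal D(\Xi)/\kappa$ such that every solution of (1.1) with independent initial data satisfies*

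$$
S_i^\top S_j(t)=\Gamma_{ij}+O(e^{-c\kappa t})\qquad\text{as }t\to\infty .
$$

*Only the implied constant in the last term depends on the solution.*

**Theorem 1.2.** *For each $p$ and $M>0$ there are constants $\varepsilon_*,c,C>0$, depending only on $p$ and $M$, with the following property. Suppose that $n\ge2Np$, $m\kappa\le M\gamma^2$, and (1.3) holds. Then the conclusion of Theorem 1.1 holds for every solution of (1.2) with independent initial data, with error $O(e^{-c\kappa t/\gamma})$.*

For fixed $\gamma$ and large $\kappa$, Theorem 1.2 covers the regime $m=m_0\kappa^{-1-\eta}$ of [3]. It also covers the endpoint $\eta=0$ with arbitrary $m_0$. It does not cover fixed $m$ as $\kappa\to\infty$. We obtain $\varepsilon_*$ by contradiction and do not compute it.

In view of [11, 12], one might expect Theorem 1.1 to hold on every connected network, with a threshold depending on the network. This is false however large $n$ is.

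**Theorem 1.3.** *There is a connected symmetric weighted network with $N=16$ such that the following holds for all $n>p\ge2$ and $\kappa,\delta>0$. There are a nonempty open set of frequencies with $\max_i|\Xi_i|<\delta\kappa$ and a nonempty open set of initial data for which the solution of (1.1) does not phase-lock and satisfies $\max_{i,j}|S_i-S_j|\ge1$ for all $t\ge0$.*

For $n\ge16p$, this open set contains independent data. Related robustness questions on spheres are studied in [10], for frequencies acting on the left, and in [13], for a discrete-time model on directed graphs.

The proofs of Theorems 1.1 and 1.2 use a feature of the models in [3]: the frequencies act on the *right*. As a result, all $n$ rows of the ensemble solve the same nonautonomous linear equation. For independent data they span its solution space, so this equation has no growing solution. We show, uniformly in $N$, that an ensemble which fails to lock would produce one.

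Two earlier ideas are related to this argument. Its last step is a dynamical counterpart of the rank-deficiency test for optimality in low-rank semidefinite programming [8]. Its first step plays the role of the persistence of majority clusters in [4, 6].

Section 2 puts both models in a common form and treats solutions near consensus. Section 3 proves Theorems 1.1 and 1.2, and Section 4 proves Theorem 1.3. Section 5 lists remaining questions. Two appendices contain the Floquet analysis used in Section 4.

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\operatorname{sym}X$ and $\operatorname{skew}X$ for $\frac12(X\pm X^\top)$. A subscript $c$ denotes an average, as in $S_c=\frac1N\sum_iS_i$. In Sections 2 and 3, constants never depend on $N$, $n$, the weights or the frequencies.

## 2. Preliminaries

### 2.1. A common form of the two models

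For (1.2), put $P_i=\dot S_i-S_i\Xi_i/\gamma$, which is tangent at $S_i$. Expanding the products shows that (1.2) is equivalent to

$$
m\big(\dot P_i-P_i\Xi_i/\gamma+S_iP_i^\top P_i\big)=-\gamma P_i+\kappa\Pi_{S_i}Z_i,\qquad Z_i=\frac1N\sum_ka_{ik}S_k .
$$

Take $\kappa t/\gamma$ as the new time and $\gamma P_i/\kappa$ as the new $P_i$. Then multiply all $S_i$ and $P_i$ on the right by $e^{-t\Xi_1/\kappa}$. We obtain

$$
\dot S_i=P_i+S_i\Theta_i,\qquad
\mu\big(\dot P_i-P_i\Theta_i+S_iP_i^\top P_i\big)=-P_i+\Pi_{S_i}Z_i. \tag{2.1}
$$

Here $\mu=m\kappa/\gamma^2$, and the matrices $\Theta_i(t)$ are skew-symmetric with $|\Theta_i|\le\varepsilon_0:=\mathcal D(\Xi)/\kappa$. The first-order model becomes (2.1) with $\mu=0$, where the second equation defines $P_i$.

Throughout Sections 2 and 3 we assume

$$
0\le\mu\le M,\qquad \max\{\varepsilon_0,\Delta(\mathcal A)\}\le\varepsilon\le1,
$$

and we put $\theta=1/(2+2M)$. Constants may depend on $p$ and $M$. Set

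$$
\Lambda_i=\operatorname{sym}(S_i^\top S_c),\qquad F_i=\Pi_{S_i}S_c=S_c-S_i\Lambda_i .
$$

Both $S_c$ and $\Lambda_i$ have operator norm at most one, and

$$
\Lambda_c=S_c^\top S_c,\qquad \Lambda_i^2=\Lambda_c+O(|F_i|). \tag{2.2}
$$

Since $S_i^\top P_i$ is skew-symmetric and $|Z_i-S_c|\le\sqrt p\,\varepsilon$, we also have

$$
\mu\frac{d}{dt}|P_i|^2=-2|P_i|^2+2\langle P_i,\Pi_{S_i}Z_i\rangle\le-|P_i|^2+2|F_i|^2+2p\varepsilon^2 . \tag{2.3}
$$

In particular, $|P_i|\le3\sqrt p$ for all large $t$.

### 2.2. The row equation

Given a solution of (2.1), consider the following linear system for $y_i,w_i\in\mathbb R^p$:

$$
\begin{aligned}
\dot y_i&=w_i-\Theta_iy_i,\\
\mu(\dot w_i+\Theta_iw_i)&=-w_i+\frac1N\sum_ka_{ik}y_k-\big(\operatorname{sym}(S_i^\top Z_i)+\mu P_i^\top P_i\big)y_i .
\end{aligned}\tag{2.4}
$$

Its solution space has dimension $Np$ if $\mu=0$, and $2Np$ if $\mu>0$.

**Lemma 2.1.** *If the initial data are independent, then every solution of (2.4) is bounded for $t\ge0$.*

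*Proof.* Transposing (2.1) shows that $y_i=S_i^\top u$, $w_i=P_i^\top u$ is a bounded solution for each $u\in\mathbb R^n$. By independence, these solutions realize all initial values. ∎

### 2.3. Solutions near consensus

For families of vectors or matrices, write $r(x,v)=\max_{i,j}(|x_i-x_j|+|v_i|)$.

**Lemma 2.2.** *Suppose that*

$$
\dot x_i=v_i+R_i,\qquad \mu\dot v_i=-v_i+x_c-x_i+R_i', \tag{2.5}
$$

*where $|R_i|+|R_i'|\le b$ on $[0,t]$. Then $r=r(x,v)$ satisfies*

$$
r(t)\le Ce^{-ct}r(0)+Cb,\qquad |x_i(t)-x_i(0)|\le Cr(0)+Cbt .
$$

*Proof.* Put $x=x_i-x_j$ and $v=v_i-v_j$. The quantity $|x|^2+2\theta\mu\langle x,v\rangle+\mu|v|^2$ is comparable to $|x|^2+\mu|v|^2$, and its derivative is at most $-c(|x|^2+|v|^2)+Cb^2$. This bounds $|x_i-x_j|$. The second equation of (2.5) then bounds $v_i$, by variation of constants if $\mu>0$. Integrating the first equation gives the last estimate. ∎

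The next proof deduces convergence from contraction by comparing a solution with its time shifts, as in [5, 3, 9].

**Proposition 2.1.** *There is $\delta_0=\delta_0(p,M)>0$ such that, if $\varepsilon\le\delta_0$, the conclusions of Theorems 1.1 and 1.2 hold for all solutions with $r(S,P)\le\delta_0$ at some time.*

*Proof.* We use the identity

$$
\Pi_{S_i}S_k=S_k-S_i+\tfrac12S_i(S_i-S_k)^\top(S_i-S_k).
$$

It shows that $(S,P)$ solves (2.5) with remainders bounded by $C(\varepsilon_0+\varepsilon r+r^2)$, as long as $r\le1$. Lemma 2.2 and a continuity argument give $r\le C\delta_0$ at all later times. Applying the lemma again from late starting times gives

$$
\limsup_{t\to\infty}r(S,P)\le C\varepsilon_0 . \tag{2.6}
$$

For two such solutions, define

$$
d(t)=\min_{L\in\mathrm O(n)}\max_i\big(|S_i-L\tilde S_i|+|P_i-L\tilde P_i|\big).
$$

By left invariance, we may assume that $L=I_n$ is optimal at time $t$. The differences $V_i=S_i-\tilde S_i$ and $W_i=P_i-\tilde P_i$ solve (2.5) with remainders at most $C\delta_0\max_i(|V_i|+|W_i|)$. If $\delta_0(1+T)$ is small, Lemma 2.2 therefore yields

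$$
\sup_{[t,t+T]}\max_i(|V_i|+|W_i|)\le Cd(t),\qquad r(V,W)(t+T)\le C(e^{-cT}+\delta_0)d(t).
$$

At time $t+T$, choose $L\in\mathrm O(n)$ with $L\tilde S_1=S_1$ and $\|L-I_n\|_{\rm op}\le C|V_1|$, by matching the $p$ columns one at a time. Then

$$
S_i-L\tilde S_i=V_i-V_1-(L-I_n)(\tilde S_i-\tilde S_1),\qquad P_i-L\tilde P_i=W_i-(L-I_n)\tilde P_i .
$$

Thus $d(t+T)\le C(e^{-cT}+\delta_0)d(t)\le\frac12d(t)$, provided that we first take $T$ large and then $\delta_0$ small.

A common right rotation does not change $d$. Hence $d$ also decays exponentially for the original autonomous system. Comparing a solution with its time shifts by $h\in[0,1]$ shows that $S_i^\top S_j$ converges exponentially. Comparing two solutions shows that the limit $\Gamma_{ij}$ is the same for all of them.

One such solution starts from $S_1=\dots=S_N$ and $P_i=O$. Its columns remain in a fixed $p$-dimensional subspace, so $\Gamma_{ij}\in\mathrm O(p)$. The bound on $\Gamma_{ij}-I_p$ follows from (2.6). ∎

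## 3. Nearly all-to-all networks

It remains to show that every solution with independent data enters the neighborhood in Proposition 2.1. We proceed in three steps.

- **Step A.** The singular values of $S_c$ become almost constant, and the average speed stays small (Lemma 3.3).
- **Step B.** Every individual frame eventually moves slowly (Lemma 3.4).
- **Step C.** The row equation then has a spectral gap. Independence excludes spectrum above the gap, and this forces approximate consensus (Lemma 3.5).

Steps A and B do not use independence. After a time shift, we assume that $|P_i|\le3\sqrt p$ for $t\ge0$. Then $|\dot S_i|+|\dot F_i|\le C$.

### 3.1. Energy estimates

Define

$$
q_i=|P_i|^2+|F_i|^2,\qquad \ell_i=\langle S_c,S_i+\theta\mu P_i\rangle-\frac\mu2|P_i|^2,\qquad \mathcal L=\ell_c-\frac12|S_c|^2 .
$$

Let $\sigma=(\sigma_1\ge\dots\ge\sigma_p)\in[0,1]^p$ be the singular values of $S_c$. Then

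$$
\mathcal L=\tfrac12|\sigma|^2+O(\sqrt{q_c}). \tag{3.1}
$$

**Lemma 3.1.** *We have*

$$
\dot\ell_i\ge\frac\theta2q_i-C(\sqrt{q_c}+\varepsilon),\qquad \dot{\mathcal L}\ge\frac\theta2q_c-C\varepsilon . \tag{3.2}
$$

*Proof.* By (2.1),

$$
\dot\ell_i=\langle\dot S_c,S_i+\theta\mu P_i\rangle+|P_i|^2+\theta|F_i|^2-\theta\langle F_i,P_i\rangle-\theta\mu\langle S_c,S_iP_i^\top P_i\rangle+O(\varepsilon).
$$

The last inner product is at most $|P_i|^2$. Our choice of $\theta$ therefore gives

$$
\dot\ell_i\ge\langle\dot S_c,S_i+\theta\mu P_i\rangle+\frac\theta2q_i-C\varepsilon .
$$

Since $\dot S_c=P_c+O(\varepsilon)$, the first inequality follows. For the second, average over $i$, subtract $\langle\dot S_c,S_c\rangle$, and use $\langle\dot S_c,P_c\rangle\ge-C\varepsilon$. ∎

Inequality (3.2) would allow $\mathcal L$ to decrease slowly for a long time. To exclude this, we round the individual energies $\ell_i$ to a finite set of levels.

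Fix $\beta=(\beta_1\ge\dots\ge\beta_p)\in[0,1]^p$. Let

$$
\mathcal V=\Big\{\sum_{k=1}^ps_k\beta_k:s_k=\pm1\Big\},
$$

and let $\chi:\mathbb R\to\mathcal V$ be the nearest-point map, with ties resolved upward. Choose $\rho_0>0$ such that distinct points of $\mathcal V$ are more than $4\rho_0$ apart. For the rest of this section, constants may also depend on $\beta$.

**Lemma 3.2.**

1. *For each $\rho>0$, if $|\sigma-\beta|+q_c+\varepsilon$ is sufficiently small and $\operatorname{dist}(\ell_i,\mathcal V)\ge\rho$, then $\dot\ell_i\ge c\rho^4$.*
2. *If $|\sigma-\beta|$ is sufficiently small, then*
$$
\Big|\frac1N\sum_i\chi(\ell_i)-\beta\cdot\sigma\Big|\le C\sqrt{q_c}. \tag{3.3}
$$

*Proof.* By (2.2) and Weyl's inequality, the eigenvalues of $\Lambda_i$ are $s_k\sigma_k+O(q_i^{1/4})$, with signs $s_k$ depending on $i$. Since $\ell_i=\operatorname{tr}\Lambda_i+O(|P_i|)$, we get

$$
\Big|\ell_i-\sum_ks_k\beta_k\Big|\le C\big(q_i^{1/4}+|\sigma-\beta|\big). \tag{3.4}
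$$

Under the assumptions of (1), this gives $q_i\ge c\rho^4$. The first inequality in (3.2) then proves (1).

For (2), choose a Lipschitz function $f$ on $[0,1]$ that vanishes near zero and satisfies $xf(x^2)=\beta_k$ for all $x\in[0,1]$ near $\beta_k$, for each $k$. When $\sigma$ is close to $\beta$,

$$
\beta\cdot\sigma=\operatorname{tr}\big(\Lambda_cf(\Lambda_c)\big)=\frac1N\sum_i\operatorname{tr}\big(\Lambda_if(\Lambda_c)\big).
$$

If $q_i$ is also below a fixed small constant, then (3.4) and the description of the eigenvalues give the exact identity

$$
\chi(\ell_i)=\sum_ks_k\beta_k=\operatorname{tr}\big(\Lambda_if(\Lambda_i^2)\big).
$$

A Lipschitz function acts on symmetric matrices as a Lipschitz map for the Frobenius norm. Hence (2.2) gives

$$
\big|\chi(\ell_i)-\operatorname{tr}(\Lambda_if(\Lambda_c))\big|\le C\sqrt{q_i}.
$$

This also holds when $q_i$ is not small, because the left side is bounded. Averaging proves (3.3). ∎

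The absence of $|\sigma-\beta|$ from the right side of (3.3) is what allows the next argument to close.

### 3.2. Slow motion of all frames

Consider any sequence of solutions of (2.1) with $0<\varepsilon\to0$. The numbers $N,n$, the value $\mu\in[0,M]$, the weights and the frequencies may all vary. We suppress the index of the sequence, and $o(1)$ refers to this limit.

**Lemma 3.3.** *After passing to a subsequence, there are a fixed vector $\beta$ and times $t_0$ such that*

$$
\sup_{t\ge t_0}\big(|\sigma(t)-\beta|+q_c(t)\big)=o(1).
$$

*Proof.* Choose $t_1$ with $\mathcal L(t_1)\ge\sup_{t\ge0}\mathcal L-\varepsilon$. By (3.2), some $t_0\in[t_1,t_1+1]$ satisfies

$$
q_c(t_0)\le C_1\varepsilon,\qquad \mathcal L(t_0)\ge\sup_{t\ge0}\mathcal L-C\varepsilon .
$$

Enlarge $C_1$ so that $\dot{\mathcal L}>0$ whenever $q_c>C_1\varepsilon$. Pass to a subsequence along which $\sigma(t_0)\to\beta$. By (3.1),

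$$
\mathcal L(t)\le\tfrac12|\beta|^2+o(1)\qquad\text{for all }t\ge t_0 . \tag{3.5}
$$

Suppose that the assertion fails. Along a further subsequence, there is then a first time $t_*>t_0$ at which $|\sigma-\beta|+q_c=\zeta$, where $\zeta>0$ is fixed and as small as we please.

On $[t_0,t_*]$, Lemma 3.2(1) with $\rho=\rho_0$ prevents each $\ell_i$ from crossing a jump of $\chi$ downward. Thus every $\chi(\ell_i)$ is nondecreasing. Applying (3.3) at times $t_0$ and $t$, we find

$$
\beta\cdot\sigma(t)\ge|\beta|^2-C\sqrt{q_c(t)}-o(1).
$$

Together with (3.1), this yields

$$
\mathcal L(t)\ge\tfrac12|\beta|^2+\tfrac12|\sigma(t)-\beta|^2-C\sqrt{q_c(t)}-o(1)\qquad\text{on }[t_0,t_*]. \tag{3.6}
$$

Given $t\in[t_0,t_*]$, let $s$ be the last time in $[t_0,t]$ with $q_c(s)\le C_1\varepsilon$. By (3.6) at time $s$,

$$
\mathcal L(t)\ge\mathcal L(s)\ge\tfrac12|\beta|^2-o(1).
$$

Now (3.2) and (3.5) give $\int_t^{t+1}q_c=o(1)$, uniformly for $t\in[t_0,t_*]$.

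The function $\frac1N\sum_i|F_i|^2$ is uniformly Lipschitz in time, so it is $o(1)$ on $[t_0,t_*]$. Averaging (2.3) and using $q_c(t_0)=o(1)$, we obtain the same bound for $\frac1N\sum_i|P_i|^2$. Hence $q_c(t_*)=o(1)$.

Finally, (3.5) and (3.6) give $|\sigma(t_*)-\beta|=o(1)$. This contradicts the definition of $t_*$. ∎

**Lemma 3.4.** *Along the same subsequence, $\limsup_{t\to\infty}\max_iq_i(t)=o(1)$.*

*Proof.* Fix $\rho\in(0,\rho_0)$. Far enough along the sequence, Lemma 3.2(1) applies at all times $t\ge t_0$. The bounded function $\ell_i$ then increases at a definite rate whenever it lies outside the $\rho$-neighborhood of the finite set $\mathcal V$. It therefore eventually stays within $\rho$ of a single point of $\mathcal V$.

By (3.2) and Lemma 3.3, $\int_t^{t+1}q_i\le C\rho+o(1)$ for large $t$. Since $|F_i|^2$ is uniformly Lipschitz,

$$
\limsup_{t\to\infty}|F_i|^4\le C\rho+o(1).
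$$

Inequality (2.3) then bounds $\limsup_{t\to\infty}|P_i|$. These bounds do not depend on $i$, and each system has finitely many frames. Letting $\rho\to0$ completes the proof. ∎

### 3.3. From independence to approximate consensus

**Lemma 3.5.** *If all solutions in the sequence have independent initial data, then there are times $T$ with $r(S,P)(T)=o(1)$ along the subsequence.*

*Proof.* By Lemmas 3.3 and 3.4, there are times $T$ and numbers $\delta=o(1)$ such that

$$
\varepsilon+|\sigma-\beta|+\max_i(|P_i|+|F_i|)\le\delta\qquad\text{for }t\ge T .
$$

Equip $(\mathbb R^p)^N$ with the norm $\|y\|^2=\frac1N\sum_i|y_i|^2$ and its inner product $(\cdot,\cdot)$. Define the symmetric operator

$$
(\mathsf Hy)_i=y_c-\Lambda_iy_i .
$$

It satisfies $\|\mathsf H\|\le2$ and $\|\dot{\mathsf H}\|\le C\delta$. Fix $a\in[\frac14,\frac12]$ different from every $\beta_k$, and put $\mathsf K=\mathsf H-a$.

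• *(A spectral gap.)* The identity $(a+\Lambda_i)y_i=y_c-(\mathsf Ky)_i$, multiplied by $a-\Lambda_i$, gives by (2.2)

$$
(a^2-\Lambda_c)y_i=(a-\Lambda_i)y_c+O\big(|(\mathsf Ky)_i|+\delta|y_i|\big). \tag{3.7}
$$

When we average over $i$, the terms $\Lambda_cy_c$ cancel. Thus $(a-a^2)|y_c|\le C(\|\mathsf Ky\|+\delta\|y\|)$. The matrix $a^2-\Lambda_c$ has a uniformly bounded inverse, so (3.7) implies

$$
\|\mathsf K(t)y\|\ge c\|y\|\qquad\text{for }t\ge T. \tag{3.8}
$$

• *(No spectrum above the gap.)* The symmetric matrix $((a_{ik}-1)/N)$ has operator norm at most $\varepsilon$. Hence (2.4) reads $\dot y=w$, $\mu\dot w=-w+\mathsf Hy$, up to errors of size $C\delta(\|y\|+\|w\|)$.

Let $\nu>0$ solve $\mu\nu^2+\nu=a$, and put

$$
x=e^{-\nu t}y,\qquad v=e^{-\nu t}(w-\nu y),\qquad b=1+2\mu\nu\in[1,1+M].
$$

Up to errors of size $C\delta(\|x\|+\|v\|)$, we have $\dot x=v$ and $\mu\dot v=-bv+\mathsf Kx$. For a small fixed $\theta'>0$, consider the Chetaev function

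$$
\mathcal J=\tfrac12(\mathsf Kx,x)+\theta'\mu(\mathsf Kx,v)-\tfrac\mu2\|v\|^2 .
$$

Its derivative satisfies

$$
\begin{aligned}
\dot{\mathcal J}&=b\|v\|^2+\theta'\big[\|\mathsf Kx\|^2-b(\mathsf Kx,v)+\mu(\mathsf Kv,v)\big]+O(\delta)(\|x\|^2+\|v\|^2)\\
&\ge\tfrac12\|v\|^2+\tfrac{\theta'}2\|\mathsf Kx\|^2-C\delta(\|x\|^2+\|v\|^2).
\end{aligned}
$$

By (3.8), this is nonnegative for small $\delta$.

Suppose that $(\mathsf K(T)x,x)>0$ for some $x$. Start from this $x$ at time $T$, with $v=0$ if $\mu>0$. Then $\mathcal J(t)\ge\mathcal J(T)>0$ for $t\ge T$. Since $\mathcal J\le C\|x\|^2$, the solution $y=e^{\nu t}x$ is unbounded, contrary to Lemma 2.1. Therefore

$$
\mathsf H(T)\le a\le\tfrac12 . \tag{3.9}
$$

• *(Approximate consensus.)* We work at time $T$. Since

$$
(\mathsf Hy,y)=|y_c|^2-\frac1N\sum_iy_i\cdot\Lambda_iy_i,
$$

testing (3.9) on vectors supported at one index gives $\Lambda_i\ge-\frac12I_p$.

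Next take $y_i=(I_p-\Lambda_i)e$, where $e$ is a unit vector. Then

$$
(\mathsf Hy)_i=y_i+(\Lambda_i^2-\Lambda_c)e=y_i+O(\delta).
$$

Thus (3.9) forces $\|y\|\le C\delta$. In particular $|(I_p-\Lambda_c)e|=|y_c|\le C\delta$.

By (2.2), $\Lambda_i^2=I_p+O(\delta)$. The lower bound on $\Lambda_i$ now gives $\Lambda_i=I_p+O(\delta)$. Hence $S_c=S_i\Lambda_i+F_i=S_i+O(\delta)$ for every $i$, and $r(S,P)(T)\le C\delta$. ∎

**(Proof of Theorems 1.1 and 1.2.)** Fix $p$ and $M$, taking $M=1$ for Theorem 1.1. Suppose that no $\varepsilon_*\le\delta_0$ works. By Proposition 2.1, there is a sequence of solutions with independent data and $\varepsilon\to0$ for which $r(S,P)>\delta_0$ at all times. This contradicts Lemma 3.5. ∎

**Remark 3.1.** Let $p\ge2$ and $a_{ik}\equiv1$.

1. *The linear dependence on $\mathcal D(\Xi)$ in Theorem 1.1 is optimal.* Suppose that $\Xi_1=O$ and that every $S_1^\top S_j$ converges to an orthogonal matrix. Its derivative tends to zero by Barbalat's lemma, so (1.1) gives $|\Xi_j|\le2\sqrt p\,\kappa$. Thus $\kappa\ge\mathcal D(\Xi)/(4\sqrt p)$.
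2. *Some data must be excluded in both models.* Take $N=4$, $\Xi_1=\Xi_2=O$ and $\Xi_3=\Xi_4=\Xi\ne O$. Then $S_1=-S_2=S$, $S_3=-S_4=Se^{t\Xi/\gamma}$ is a solution for every $\kappa$, with $\gamma=1$ in (1.1). It does not phase-lock.

## 4. A network on which phase-locking fails

We now prove Theorem 1.3. We construct a slow periodic solution near a family of equilibria of the homogeneous model. Its normal variations include copies of the row equation. In contrast to (3.8), the eigenvalues of this equation cross, and we use the crossings to cancel all growth over one period. The notation of this section and the appendices is independent of that in Sections 2 and 3.

### 4.1. A periodic solution

The vertex set is $A\cup B\cup G$, where $|A|=|B|=6$ and $G=\{\pm1\}^2$. Pairs inside $A$, pairs inside $B$, and pairs joining $A\cup B$ to $G$ have weight $1$. There are no edges between $A$ and $B$. For distinct $g,h\in G$, set

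$$
a_{gh}=\begin{cases}6-\tau/4,&g_1=h_1,\\ 2-\tau/4,&g_1\ne h_1,\end{cases}
$$

where $\tau>0$ is a small absolute constant. The Laplacian $L_G$ of the subnetwork $G$ has eigenvalue $k_1=8-\tau$ on the function $g_1$. It has eigenvalue $k_2=16-\tau$ on $g_2$ and on $g_1g_2$.

Rescale time so that $\kappa=N$. For small $\varepsilon>0$ and $\psi\in\mathbb R^2$, put $\varphi=\varepsilon t$ and $\alpha_g=\psi_1g_1+\psi_2g_2$. Identify $\mathbb R^2$ with $\mathbb C$, and define $U_i\in\mathrm O(2)$ by

$$
U_iz=e^{\mathrm i\varphi}\bar z\ \ (i\in A),\qquad U_iz=e^{-\mathrm i\varphi}\bar z\ \ (i\in B),\qquad U_gz=e^{\mathrm i\alpha_g}z\ \ (g\in G).
$$

Let $Q_i=\operatorname{diag}(U_i,I_{p-2})$, $S_i=\binom{Q_i}{O}$ and $R_{ik}=Q_kQ_i^\top$. Then

$$
\Pi_{S_i}S_k=\binom{\operatorname{skew}(R_{ik})Q_i}{O}.
$$

This vanishes on edges between $A\cup B$ and $G$, because $R_{ik}$ is then a reflection. Let $J\in\mathfrak{so}(p)$ act as multiplication by $\mathrm i$ on the first two coordinates and as zero on the others. It follows that $(S_i)$ solves (1.1) for

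$$
\Xi_i=-\varepsilon J\ \ (i\in A),\qquad \Xi_i=\varepsilon J\ \ (i\in B),\qquad \Xi_g=\sum_{h\in G}a_{gh}\sin(\alpha_g-\alpha_h)J. \tag{4.1}
$$

Let $\mathcal T$ be the orbit of this solution under time shifts, left multiplication by $\mathrm O(n)$, and right multiplication by $e^{sJ}$. These symmetries shift the phases of $A$, $B$ and $G$ independently. Thus $\mathcal T$ is a compact manifold diffeomorphic to $\mathrm{St}(p,n)\times\mathbb T^2$. All its points are fixed by the time-$T$ map, where $T=2\pi/\varepsilon$.

### 4.2. Stability

Write a variation of $S_i$ as $\binom{W_iQ_i}{Y_iQ_i}$, with $W_i\in\mathfrak{so}(p)$. Linearizing (1.1) and subtracting the equation for $Q_i$ gives

$$
\dot W_i=\sum_ka_{ik}\operatorname{skew}\big((W_k-W_i)R_{ik}\big),\qquad \dot Y_i=\sum_ka_{ik}(Y_k-Y_i)R_{ik}. \tag{4.2}
$$

A variation is tangent to $\mathcal T$ exactly when $Y_i$ is independent of $i$ and $W_i$ is constant on each of $A,B,G$, with differences in $\mathbb RJ$. These variations are stationary solutions of (4.2).

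Regard a row of the first two columns of $Y_i$ as a complex number $y_i$. Variations supported on $A$, or on $B$, with sum zero form invariant subspaces. They decay at rate at least $6-4=2$. Variations that are constant on $A$ and on $B$ satisfy

$$
\begin{aligned}
\dot y_A&=e^{\mathrm i\varphi}\sum_ge^{\mathrm i\alpha_g}(\bar y_g-\bar y_A),\qquad
\dot y_B=e^{-\mathrm i\varphi}\sum_ge^{\mathrm i\alpha_g}(\bar y_g-\bar y_B),\\
\dot y_g&=6e^{\mathrm i\alpha_g}\big[e^{\mathrm i\varphi}(\bar y_A-\bar y_g)+e^{-\mathrm i\varphi}(\bar y_B-\bar y_g)\big]+\sum_{h\in G}a_{gh}e^{\mathrm i(\alpha_g-\alpha_h)}(y_h-y_g).
\end{aligned}\tag{4.3}
$$

The real subspace $\mathcal Y=\{y_B=\bar y_A,\ y_{-g}=\bar y_g\}$ is invariant. Multiplication by $\mathrm i$ conjugates (4.3) to its shift by $\varphi\mapsto\varphi+\pi$. The complementary subspace $\mathrm i\mathcal Y$ is therefore invariant and has the same Floquet multipliers. Modulo constants, $\mathcal Y$ has dimension five.

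**Proposition 4.1.** *For a sufficiently small fixed $\tau>0$ and every sufficiently small $\varepsilon>0$, there is $\psi$ with $|\psi|\le e^{-c/\varepsilon}$ such that all five Floquet multipliers on $\mathcal Y$ modulo constants have modulus less than one.*

The proof is given in Appendices A and B.

**(Proof of Theorem 1.3.)** Choose $\tau$ and $\psi$ as in Proposition 4.1. It remains to consider the $W_i$ and the last $p-2$ columns of the $Y_i$, which we collect in a vector $z$.

If $\psi=0$, each $R_{ik}$ on an edge is the identity or a reflection. The map $W\mapsto\frac12(WR_{ik}+R_{ik}W)$ is then an orthogonal projection on $\mathfrak{so}(p)$. For the reflections, its average over a period has kernel $\mathbb RJ$. Hence $\dot z=-\mathsf L(\varphi)z$, where $\mathsf L$ is symmetric and nonnegative, and the kernel of its average consists exactly of the tangent directions.

Take $z(0)$ orthogonal to this kernel, and put

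$$
\mathcal I=\int_0^T\langle\mathsf Lz,z\rangle\,dt=\tfrac12\big(|z(0)|^2-|z(T)|^2\big).
$$

Since $|z(t)-z(0)|^2\le CT\mathcal I$ on $[0,T]$, we obtain

$$
cT|z(0)|^2\le\int_0^T\langle\mathsf Lz(0),z(0)\rangle\,dt\le CT^2\mathcal I .
$$

Thus the period map contracts these normal directions by a factor $1-c\varepsilon$. Restoring $\psi$ changes this map by $O(|\psi|T)=o(\varepsilon)$.

All normal multipliers of $\mathcal T$ therefore lie inside the unit circle, so $\mathcal T$ is asymptotically stable [7]. Small sublevel sets of a smooth Lyapunov function give arbitrarily small neighborhoods of $\mathcal T$ that remain forward invariant under sufficiently small changes of the $\Xi_i$.

On $\mathcal T$, for $i\in A$, $j\in B$ and $g\in G$, we have $|S_i-S_g|=2$ and $|\frac d{dt}S_i^\top S_j|=2\sqrt2\,\varepsilon$. In a small invariant neighborhood, the first quantity exceeds $1$ and the second stays bounded away from zero. By Barbalat's lemma, $S_i^\top S_j$ does not converge. Finally, the frequencies (4.1) are $O(\varepsilon)$, and $\varepsilon$ is arbitrarily small. ∎

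## 5. Conclusion

On nearly all-to-all networks, independent frames phase-lock above a threshold that is linear in the frequency diameter and independent of the number of frames. This holds for the first-order model, and for the second-order model with bounded $m\kappa/\gamma^2$. On general connected networks, no threshold of this kind exists for the first-order model with $p\ge2$, even if it may depend on the network.

Our argument does not decide whether a size-independent threshold holds for almost all data when $n<Np$. It also leaves open the case of fixed inertia with $\kappa\to\infty$, and the best dependence of $\varepsilon_*$ on $p$.

## Appendix A. The five-dimensional system

Parametrize $\mathcal Y$ by real coordinates as follows:

$$
y_A=y_0+x_1+\tfrac{\mathrm i}2x_2,\qquad y_g=y_0+v_g,\qquad v_g=\mathrm iz_1g_1+\mathrm iz_2g_2+z_3g_1g_2 .
$$

Put

$$
\rho=12\cos\varphi,\qquad \xi=x_1\cos\varphi+\tfrac12x_2\sin\varphi,\qquad q=\psi_1z_1+\psi_2z_2-\psi_1\psi_2z_3 .
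$$

We write $\equiv$ for equality modulo multiples of $\psi_1^2$ and $\psi_2^2$. Then (4.3) gives

$$
\dot y_A\equiv4e^{\mathrm i\varphi}\big(q-x_1+\tfrac{\mathrm i}2x_2\big),\qquad
\dot y_g=e^{\mathrm i\alpha_g}(12\xi-\rho\bar v_g)+\sum_ha_{gh}e^{\mathrm i(\alpha_g-\alpha_h)}(v_h-v_g).
$$

To first order in $\psi$, the last sum is $-L_Gv+\mathrm i[L_G(\alpha v)-\alpha L_Gv-vL_G\alpha]$. Its $\psi_1\psi_2$ term comes from $h=-g$ and couples only $z_1$ with $z_2$. Comparing coefficients, we obtain $\dot y_0\equiv12\xi-\rho q+2k_1\psi_1z_1+2k_2\psi_2z_2$ and

$$
\begin{aligned}
\dot x&\equiv\mathsf B(x-qe_1)-2(k_1\psi_1z_1+k_2\psi_2z_2)e_1,\\
\dot z_1&\equiv(\rho-k_1)z_1+12\psi_1\xi-(\rho+2k_2-k_1)\psi_2z_3+(*)\psi_1\psi_2z_2,\\
\dot z_2&\equiv(\rho-k_2)z_2+12\psi_2\xi-(\rho+k_1)\psi_1z_3+(*)\psi_1\psi_2z_1,\\
\dot z_3&\equiv-(\rho+k_2)z_3-12\psi_1\psi_2\xi+(k_1-\rho)(\psi_2z_1+\psi_1z_2).
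\end{aligned}
$$

The coefficients $(*)$ will not be needed, and

$$
\mathsf B=\begin{pmatrix}-16\cos\varphi&-8\sin\varphi\\-8\sin\varphi&4\cos\varphi\end{pmatrix},\qquad 12\xi=-\tfrac34e_1^\top\mathsf Bx .
$$

Write $x=z_+u_++z_-u_-$ in a smooth orthonormal eigenbasis of $\mathsf B$, which is periodic up to sign, and put $\nu_\pm=e_1\cdot u_\pm$. With $'=d/d\varphi$, the system for $z=(z_+,z_-,z_1,z_2,z_3)$ becomes

$$
\varepsilon z'=\big(D(\varphi)+E(\varphi,\psi)+\varepsilon K(\varphi)\big)z. \tag{A.1}
$$

Here $K$ acts only on $z_\pm$, the matrix $E$ is entire in $\psi$ with $E(\varphi,0)=O$, and $D$ is diagonal with entries

$$
\lambda_\pm=-\frac\rho2\pm\sqrt{\frac{\rho^2}4+64},\qquad \lambda_1=\rho-k_1,\qquad \lambda_2=\rho-k_2,\qquad \lambda_3=-\rho-k_2 .
$$

For $j=1,2$, we read off

$$
\begin{gathered}
E_{j\pm}\equiv-\tfrac34\lambda_\pm\nu_\pm\psi_j,\qquad E_{\pm j}\equiv-(\lambda_\pm+2k_j)\nu_\pm\psi_j,\\
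E_{3\pm}\equiv\tfrac34\lambda_\pm\nu_\pm\psi_1\psi_2,\qquad E_{\pm3}\equiv\lambda_\pm\nu_\pm\psi_1\psi_2 .
\end{gathered}\tag{A.2}
$$

Assign the labels $(0,0),(0,0),(1,0),(0,1),(1,1)$ to the indices $+,-,1,2,3$. Call a matrix function of $\psi$ *graded* if its $(a,b)$ entry is odd in $\psi_j$ when the $j$th labels of $a$ and $b$ differ, and even in $\psi_j$ otherwise. The network symmetries $g_j\mapsto-g_j$ show that (A.1) is graded. Products and inverses preserve this property.

Let $I_k$ be the arc $|\varphi-k\pi/2|\le\frac14$, for $k=0,1,2,3$. Let $\Sigma_j$ be the sum of the $j$ largest entries of $D$. An inequality between sets of indices refers to the corresponding entries of $D$.

**Lemma A.1.** *The following statements hold for small $\tau>0$, with all separations uniform in $\tau$.*

1. *Off $I_0$, the largest entry is separated from the others. On $I_0$ we have $\{+,1\}>\{-,2,3\}$, and $\lambda_1>\lambda_+$ exactly on an interval around $0$ that shrinks to a point as $\tau\to0$.*
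2. *Off $I_1\cup I_2\cup I_3$, the two largest entries are separated from the others. On $I_1$ and $I_3$ we have $\{+\}>\{1,-\}>\{2,3\}$, and $\lambda_1-\lambda_-$ has one simple zero in each. On $I_2$ we have $\{+\}>\{-,3\}>\{1,2\}$, and $\lambda_3>\lambda_-$ exactly on an interval around $\pi$ that shrinks to a point as $\tau\to0$.*
3. *The areas $H_1=\int(\lambda_1-\lambda_+)^+d\varphi$ and $H_2=\int(\lambda_3-\lambda_-)^+d\varphi$ satisfy $0<H_1<H_2$, and tend to zero with $\tau$.*
4. *$\int_0^{2\pi}\Sigma_j\,d\varphi<0$ for $j=3,4,5$.*

*Proof.* As a function of $\rho$, the entry $\lambda_+$ has derivative in $(-1,0)$. Its values at $\rho=-12,0,12$ are $16,8,4$. Moreover, $\lambda_2=\lambda_1-8$ and

$$
\lambda_1-\lambda_+=\tau-(12-\rho)-(\lambda_+-4),\quad
\lambda_3-\lambda_-=\tau-(16-\lambda_+),\quad
\lambda_1-\lambda_-=\tau+2\rho+\lambda_+-8 .
$$

These identities give (1) and (2), since $|\rho|\le3$ on $I_1\cup I_3$ and $|\rho|\ge11$ on $I_0\cup I_2$. They also give (3), because

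$$
(\lambda_1-\lambda_+)(\varphi)<\tau-12(1-\cos\varphi)<(\lambda_3-\lambda_-)(\pi+\varphi)\qquad(0<|\varphi|\le\tfrac14).
$$

For (4), it suffices by continuity to take $\tau=0$. At most two entries are nonnegative, so $\Sigma_5\le\Sigma_4\le\Sigma_3$. The three largest entries consist of $\lambda_+$ and one of the pairs $\{1,-\}$, $\{-,3\}$, $\{1,2\}$. Hence

$$
\Sigma_3\le-8+(\lambda_3-\lambda_1)^++(\lambda_2-\lambda_-)^+ .
$$

Put $u=\cos\varphi$. Then $\lambda_3-\lambda_1=24(-u-\frac13)$. The function $\lambda_2-\lambda_-=18u-16+\sqrt{36u^2+64}$ is increasing and convex, is negative at $u=\frac13$, and equals $12$ at $u=1$. Its positive part is thus at most $18(u-\frac13)^+$.

Since $(u-\frac13)^+\le\frac34(u^+)^2$, the mean of $\Sigma_3$ is at most $-8+42\cdot\frac3{16}=-\frac18$. ∎

## Appendix B. Proof of Proposition 4.1

We use a standard decoupling of slowly varying systems (compare [2]), followed by a Landau–Zener type expansion at the crossings.

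**Lemma B.1.** *On a compact arc, partition the indices into groups so that $\lambda_a\ne\lambda_b$ whenever $a,b$ belong to different groups. For small $\varepsilon$ and $\psi$, there is a graded change of variables $z=(I+X)w$, holomorphic in $\psi$, that transforms (A.1) into*

$$
\varepsilon w'=(D+\tilde E)w,\qquad \tilde E\text{ block diagonal},\qquad X,\tilde E=O(\varepsilon+|\psi|).
$$

*Suppose that $\{a,b\}$ is a group with different labels, and let $\delta\in\{\psi_1,\psi_2,\psi_1\psi_2\}$ be the monomial given by their difference. Then $\tilde E_{ab}/\delta$ is bounded. As $(\varepsilon,\psi)\to0$, it converges locally uniformly in the interior of the arc to*

$$
f_{ab}:=\text{the coefficient of }\delta\text{ in }\ E_{ab}+\sum_{d\ne a,b}\frac{E_{ad}E_{db}}{\lambda_b-\lambda_d}. \tag{B.1}
$$

*Proof.* Put $F=E+\varepsilon K$, and let "diag" and "off" denote block-diagonal and block-off-diagonal parts. It suffices to find $X=X_{\rm off}$ with

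$$
\varepsilon X'=[D,X]+(F+FX)_{\rm off}-X\tilde E,\qquad \tilde E=(F+FX)_{\rm diag}.
$$

Solve each scalar equation $\varepsilon x'=(\lambda_d-\lambda_b)x+h$ with $x=0$ at the left endpoint if $\lambda_d<\lambda_b$, and at the right endpoint otherwise. The resulting operator $\mathcal R_\varepsilon$ is bounded in the supremum norm, uniformly in $\varepsilon$. For continuous $h$, it converges to $h/(\lambda_b-\lambda_d)$ locally uniformly in the interior.

The contraction principle gives $X$ on a fixed complex polydisc in $\psi$. The iteration preserves grading and holomorphy, and is real for real $\psi$. Hence $\tilde E_{ab}/\delta$ is holomorphic and uniformly bounded on a smaller polydisc.

Dropping $\varepsilon K$ changes $\tilde E$, and thus each of its Taylor coefficients, by $O(\varepsilon)$. Without this term,

$$
\tilde E=(E+E\,\mathcal R_\varepsilon E_{\rm off})_{\rm diag}+O(|\psi|^3),
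$$

which gives (B.1). ∎

Now consider such a two-dimensional block, with $\lambda_a>\lambda_b$ at the left endpoint. Suppose that $\psi$ is real and exponentially small in $1/\varepsilon$, and that $\delta>0$. Let $\mathsf T$ be the propagator of the block divided by $\exp(\varepsilon^{-1}\int\max\{\lambda_a,\lambda_b\})$.

Let $\mathbf r$ and $\mathbf l$ be vectors whose components are $1+o(1)$ at the index that dominates at the left and right endpoint, respectively, and $O(\delta)$ at the other index.

**Lemma B.2.**

1. *Suppose that $\lambda_b-\lambda_a$ has a single zero $\varphi_*$, where it changes sign, and that $f_{ba}(\varphi_*)\ne0$. Then*
$$
\mathbf l\cdot\mathsf T\mathbf r=\operatorname{sgn}f_{ba}(\varphi_*)\,\delta\,e^{o(1/\varepsilon)}.
$$
2. *Suppose that $\lambda_b-\lambda_a$ is positive on an interior interval $(\varphi_1,\varphi_2)$ and negative off its closure. Let $H$ be its integral over that interval. If $f_{ab}(\varphi_2)f_{ba}(\varphi_1)<0$, then*
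$$
\mathbf l\cdot\mathsf T\mathbf r=e^{-H/\varepsilon+O(1)}-\delta^2e^{o(1/\varepsilon)}.
$$

*Proof.* Iterating Duhamel's formula expresses $\mathsf T$ as a sum of integrals over paths $\omega$ that jump between $a$ and $b$. Each jump contributes the corresponding off-diagonal entry divided by $\varepsilon$. The remaining weight is positive and equals $e^{-\mathcal I(\omega)/\varepsilon+O(1)}$, where

$$
\mathcal I(\omega)=\int\big(\max\{\lambda_a,\lambda_b\}-\lambda_{\omega(\varphi)}\big)\,d\varphi\ge0 .
$$

Count one order of $\delta$ for each jump and for each small component of $\mathbf l$ or $\mathbf r$. The terms of order greater than $k$ sum to $O((\delta/\varepsilon)^{k+1})$.

In (1), $\mathcal I$ vanishes only on the path that jumps once, at $\varphi_*$. The one-jump integral concentrates there and has the stated sign and size. The other terms of order one have $\mathcal I$ bounded below by a positive constant, so they are negligible.

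In (2), the constant path $a$ gives the first term. Among the terms of order two, $\mathcal I$ vanishes only on the path that jumps at $\varphi_1$ and returns at $\varphi_2$. This gives the second term, with the sign of $f_{ab}(\varphi_2)f_{ba}(\varphi_1)$. ∎

We check these sign conditions using (A.2) and (B.1). Each relevant $f_{ab}$ is $\nu_+$ or $\nu_-$ times a continuous function of $(\varphi,\tau)$. We evaluate that function at $\tau=0$ and at the center of the arc.

• *(On $I_0$.)* We have $f_{1+}/\nu_+=-3$ and $f_{+1}/\nu_+=-20$.

• *(On $I_1$ and $I_3$.)* We have $\nu_-^2=\frac12$, $f_{1-}/\nu_-=6$ and $f_{-1}/\nu_-=-8$.

• *(On $I_2$.)* Here $(\lambda_-,\lambda_1,\lambda_2,\lambda_3)=(-4,-20,-28,-4)$, and

$$
\frac{f_{3-}}{\nu_-}=-3+\frac{20\cdot3}{16}+\frac{20\cdot3}{24}=\frac{13}4,\qquad
\frac{f_{-3}}{\nu_-}=-4+\frac{12\cdot12}{16}-\frac{28\cdot4}{24}=\frac13 .
$$

The eigenvector equation

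$$
(\lambda_\pm+16\cos\varphi)\nu_\pm=-8\sin\varphi\,(e_2\cdot u_\pm)
$$

shows that $\nu_+$ has a simple zero at $0$ and $\nu_-$ has a simple zero at $\pi$. On $I_0$ and $I_2$, the two crossings lie on opposite sides of this zero. Thus, for small $\tau>0$, Lemma B.2(2) applies on $I_0$ and $I_2$, and Lemma B.2(1) applies on $I_1$ and $I_3$.

**(Proof of Proposition 4.1.)** Choose $0<\eta<\min\{H_1,(H_2-H_1)/2\}$. For $|s_j-H_j|\le\eta$, define $\psi_1,\psi_2>0$ by

$$
\psi_1^2=e^{-s_1/\varepsilon},\qquad (\psi_1\psi_2)^2=e^{-s_2/\varepsilon}.
$$

Both are exponentially small. Let $\Phi$ be the monodromy matrix, and put

$$
\mathfrak t_j=\operatorname{tr}(\wedge^j\Phi)\exp\Big(-\frac1\varepsilon\int_0^{2\pi}\Sigma_j\,d\varphi\Big).
$$

For $j=1$, divide the circle into $I_0$ and its complement. For $j=2$, divide it into $I_1,I_2,I_3$ and the three complementary arcs. Apply Lemma B.1 on each arc. On a complementary arc, the groups are the $j$ leading indices and the rest. On $I_k$, they are the groups in Lemma A.1.

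Normalize the $j$th exterior power of each propagator by $\exp(\varepsilon^{-1}\int\Sigma_j)$ over its arc. The normalized matrices are bounded. By Liouville's formula and Grönwall's inequality, they have the following form, with $c_0>0$ independent of $\tau$.

- On a complementary arc, the matrix is $e^{O(1)}\mathbf e\mathbf e^\top+O(e^{-c_0/\varepsilon})$, where $\mathbf e$ is the wedge product of the $j$ leading basis vectors.
- On $I_k$, it is $e^{O(1)}\mathsf T$ on the plane of the two competing wedge products, and $O(e^{-c_0/\varepsilon})$ on the complementary coordinate subspace.

The changes of basis between adjacent arcs are graded and equal to $I+O(\varepsilon)$, apart from one fixed diagonal sign matrix that closes the eigenbasis $u_\pm$. By the grading, their entries between competing wedge products are $O(\delta)$. They therefore supply vectors $\mathbf l,\mathbf r$ as in Lemma B.2.

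Multiplying around the circle, we obtain

$$
\begin{aligned}
\mathfrak t_1&=\pm\big(e^{-H_1/\varepsilon+O(1)}-e^{-(s_1+o(1))/\varepsilon}\big)+O(e^{-c_0/\varepsilon}),\\
\mathfrak t_2&=\pm e^{-(s_1+o(1))/\varepsilon}\big(e^{-H_2/\varepsilon+O(1)}-e^{-(s_2+o(1))/\varepsilon}\big)+O(e^{-c_0/\varepsilon}),
\end{aligned}
$$

with fixed signs and uniformly in $(s_1,s_2)$.

Fix $\tau$ so small that $3H_2<c_0$. For small $\varepsilon$, the error terms are then negligible on the faces $s_j=H_j\pm\eta$, and $\mathfrak t_j$ has opposite signs on these two faces. By the Poincaré–Miranda theorem, there is a point of the square at which

$$
\operatorname{tr}\Phi=\operatorname{tr}(\wedge^2\Phi)=0 .
$$

For $j=3,4,5$, Grönwall's inequality and Lemma A.1(4) give

$$
|\operatorname{tr}(\wedge^j\Phi)|\le C\exp\Big(\frac1\varepsilon\int_0^{2\pi}\Sigma_j\,d\varphi\Big)\longrightarrow0 .
$$

The characteristic polynomial of $\Phi$ thus tends to $\zeta^5$ as $\varepsilon\to0$. For small $\varepsilon$, all its roots lie inside the unit circle. ∎
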